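\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Soft}{\operatorname{Soft}}
\newcommand{\Trunc}{\operatorname{Truncate}}
\newcommand{\xb}{\bar{x}}
\newcommand{\kb}{\bar{k}}
\newcommand{\Ab}{\bar{A}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{Truncated Power Methods at the Exact Noise Threshold\\ for Sparse Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a $\kb$-sparse dominant eigenvector with eigen-gap $\Delta$, given a perturbed matrix and an initial vector of correlation $u$. The perturbation is only assumed to have spectral norm at most $\rho$ on principal submatrices of size $s$. We prove that truncated power iterations tolerate noise arbitrarily close to $\rho=\Delta u\sqrt{1-u^2}$, and converge geometrically to an angle arbitrarily close to $\frac12\arcsin(2\rho/\Delta)$ or smaller. Under the planted clique hypothesis, no polynomial-time algorithm improves either expression, even by a constant factor. With an $\ell_1$ truncation rule, $s=O(\kb/u^2)$ suffices however small the gap is. Hard truncation provably needs a cardinality that is larger by the squared inverse relative gap. For sparse PCA with an arbitrary Gaussian covariance, we show that a much weaker initial vector suffices, without sample splitting.
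\end{abstract}

\section{Introduction}

Suppose that we observe a $p\times p$ symmetric matrix
\begin{equation}\label{eq:model}
A=\Ab+E,
\end{equation}
where the dominant unit eigenvector $\xb$ of $\Ab$ has at most $\kb$ non-zero entries. The task is to estimate $\xb$. In sparse principal component analysis (sparse PCA), $\Ab$ is a covariance matrix and $E$ is the sampling error. The norm of $E$ can then be very large, while the largest norm $\rho(E,s)$ of its $s\times s$ principal submatrices is small.

\citet{YZ} introduced the truncated power method (TPower) for this problem. It multiplies by $A$, keeps the $k$ largest entries, and normalizes. Let $\lambda$ be the dominant eigenvalue of $\Ab$, let $\Delta$ be its gap, and put $\kappa=\lambda/\Delta$. From a start of correlation $u$ with $\xb$, their Theorem~1 requires, with $s=2k+\kb$,
\begin{equation}\label{eq:old}
k\gtrsim \kappa^2\kb/u^2,\qquad \rho(E,s)\lesssim u\Delta/\kappa ,
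\end{equation}
and it bounds the limiting error by $O(\kappa\,\rho(E,s)/\Delta)$.

Later work extended the method to subspaces \citep{WLL,LA} and supplied initial vectors through convex relaxation \citep{WLL} or restarts with fresh samples \citep{KSTZ}. For $E=0$, \citet{HMWW} recently proved convergence for compressible eigenvectors. Their oversampling factor is again of order $\kappa^2/u^2$, and they expect this order to be necessary. \citet{IP} need no initial vector, but their constant-factor approximation by a sparse vector uses $\kb^{O(\log \kb)}$ coordinates. These results do not determine how much restricted noise an efficient method can tolerate from a given start. They also leave open whether the powers of $\kappa$ in \eqref{eq:old} are inherent in the problem.

This paper answers both questions. The noise threshold is
\[
\rho(E,s)=\Delta\,u\sqrt{1-u^2}.
\]
Below it, TPower and two variants reach the accuracy that the $\sin2\theta$ theorem of \citet{DK} gives for perturbations of small \emph{full} norm, up to an arbitrarily small loss (Theorem~\ref{thm:main}). Above it, improving on the initial vector is as hard as detecting a planted clique, even for $s$ almost as large as $\kb^2$ (Theorem~\ref{thm:hard}). The three methods differ in the size $s$ that they need: it is of order $\kappa^2\kb/u^2$ for hard truncation, $\kappa\kb/u^2$ for soft truncation, and $\kb/u^2$ for $\ell_1$ truncation. We also show that Gaussian sampling noise is more benign than the worst case. At a constant relative gap, $O(\kb\log p/u^2)$ samples suffice (Theorem~\ref{thm:gauss}), whereas the worst-case theory asks for order $\kb\log p/u^4$.

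\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[x]_i$ for the $i$-th entry of $x$. A vector is $k$-sparse if it has at most $k$ non-zero entries. For an index set $F$, the vector $x_F$ agrees with $x$ on $F$ and vanishes elsewhere, and $E_F$ is the principal submatrix on $F$. Thus $\rho(E,s)=\max_{|F|\le s}\|E_F\|$, and
\begin{equation}\label{eq:restricted}
\|(Ex)_F\|\le\rho(E,s)\|x\|\qquad\text{whenever } |F\cup\supp(x)|\le s .
\end{equation}
Soft thresholding is defined by $[\Soft(y,\eta)]_i=\operatorname{sign}([y]_i)\max(|[y]_i|-\eta,0)$. We fix a set $S\supseteq\supp(\xb)$ of size $\kb$ and put $P=I-\xb\xb^\top$. For $\|x\|\le1$ we let $\theta(x)=\arccos(\xb^\top x)$, so that $\|x-\xb\|\le\theta(x)$. Normalizing the zero vector gives zero.

\subsection{Paper Organization}

Section~\ref{sec:method} defines the three truncation rules, and Section~\ref{sec:analysis} states and discusses the recovery theorem. Section~\ref{sec:app} treats sparse PCA and planted cliques. Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendices.

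\section{Truncated Power Methods}\label{sec:method}

All of our results concern Algorithm~\ref{alg}, which alternates a matrix-vector product with one of the following operations.

\begin{definition}
For $y\in\mathbb R^p$, the vector $\Trunc(y)$ is given by one of three rules.
\begin{itemize}
\item The \emph{hard rule} with parameter $k\le p$ normalizes $y_F$, where $F$ indexes $k$ entries of $y$ of largest magnitude.
\item The \emph{soft rule} with parameter $k\le p$ normalizes $\Soft(y,\eta)$, where $\eta$ is the $k$-th largest magnitude in $y$.
\item The \emph{$\ell_1$ rule} with parameters $R>0$ and $\tau\ge0$ returns a solution of
\begin{equation}\label{eq:l1}
\max_x\ y^\top x-\tau\|x\|_1,\qquad\text{subject to } \|x\|\le1,\ \|x\|_1\le R .
\end{equation}
\end{itemize}
A vector $x$ with $\|x\|\le1$ is \emph{admissible} if it is $k$-sparse (first two rules) or if $\|x\|_1\le R$ (third rule).
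\end{definition}

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{symmetric matrix $A$, truncation rule, admissible vector $x_0$}
\Output{$x_1,x_2,\ldots$}
\For{$t=1,2,\ldots$}{$x_t=\Trunc(Ax_{t-1})$.}
\caption{Truncated Power Iteration}\label{alg}
\end{algorithm}

The hard rule gives TPower. Power iterations with soft thresholding are also well known \citep{SH,JNRS,Ma}, and problem \eqref{eq:l1} with $\tau=0$ is the update of \citet{WTH}. In sparse regression, \citet{LB} showed that shrinking the retained entries can make the oversampling linear rather than quadratic in the condition number. Our contribution is the recovery analysis.

\begin{remark}
Problem \eqref{eq:l1} can be solved by sorting. If $\|y\|_\infty\le\tau$, return zero. Otherwise normalize $\Soft(y,\eta)$ for the least $\eta\in[\tau,\|y\|_\infty)$ that makes the result feasible. Such an $\eta$ exists unless more than $R^2$ entries tie for the largest magnitude. In that case, spread $\ell_1$ mass $R$ evenly over these entries, with the signs of $y$.
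\end{remark}

\section{Sparse Recovery Analysis}\label{sec:analysis}

In this section $E$ is an arbitrary symmetric matrix, and the initial vector may depend on it. The hypothesis on $\Ab$ is the one used by \citet{YZ}.

\begin{assumption}\label{ass}
The symmetric matrix $\Ab$ has a $\kb$-sparse unit eigenvector $\xb$ with eigenvalue $\lambda>0$. Its other $p-1$ eigenvalues have magnitude at most $\lambda'=\lambda-\Delta$, where $0<\Delta\le\lambda$.
\end{assumption}

Our main result treats the three rules together. A rule enters only through an effective gap $D$ and an effective noise level $\eps$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Take $u\in(0,1)$, $k\ge4\kb$ and $s=2k+\kb$, and let $\rho>0$ satisfy $\rho(E,s)\le\rho$. Put $r=(\kb/k)^{1/2}/u$ and $D=\Delta-\nu\lambda'$, where
\[
(\nu,\eps)=
\begin{cases}
\big(r,\ (1+r)\rho\big)&\text{for the hard rule},\\
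\big(r^2,\ (1+r^2)\rho\big)&\text{for the soft rule},\\
\big(0,\ (1+r)(1+ur)\rho\big)&\text{for the $\ell_1$ rule}.
\end{cases}
\]
For the $\ell_1$ rule use $R=\sqrt{\kb}/u$ and $\tau=(1+r)\rho/\sqrt k$. Suppose that $x_0$ is admissible, that $\xb^\top x_0\ge u$, and that
\begin{equation}\label{eq:cond}
\eps<D\,u\sqrt{1-u^2}.
\end{equation}
Then for every $t\ge0$,
\begin{equation}\label{eq:bound}
\|x_t-\xb\|\le\theta(x_t)\le\theta_*+\mu^t\,\frac{\tan\theta_0}{1-\tan\theta_*\tan\theta_0},
\end{equation}
where
\[
\theta_0=\arccos u,\qquad \theta_*=\frac12\arcsin\frac{2\eps}{D},\qquad \mu=1-\frac{\sqrt{D^2-4\eps^2}}{\lambda+\eps}.
\]
\end{theorem}

Condition \eqref{eq:cond} says that $\theta_*<\theta_0<\pi/2-\theta_*$. In particular, the denominator in \eqref{eq:bound} is positive.

\begin{remark}\label{rem:init}
For the $\ell_1$ rule, admissibility of the start is no restriction. If $y$ is a unit vector with $\xb^\top y\ge u$, then every solution $x_0$ of \eqref{eq:l1} with $\tau=0$ and $R=\sqrt{\kb}/u$ has $\xb^\top x_0\ge u$.
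\end{remark}

\begin{remark}\label{rem:exact}
If $E=0$, the $\ell_1$ rule with $\tau=0$ gives $\tan\theta(x_t)\le(\lambda'/\lambda)^t\tan\theta_0$. This is exactly the classical bound for the power method without truncation. Here $\xb$ need not be sparse, and any $R\ge\|\xb\|_1/u$ will do.
\end{remark}

To interpret the theorem, fix a margin $\xi\in(0,1)$ and choose $k$ so that $r\le\xi/4$ and $\nu\kappa\le\xi/2$. Then $\eps/D\le\rho/\Delta_\xi$, where $\Delta_\xi=(1-\xi)\Delta$. This gives the following comparison, in which the constants in the order of $s$ depend only on $\xi$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
&Order of $s$&Noise $\rho$ must be below&Limiting error\\
\hline\hline
\citet{YZ}&$\kappa^2\kb/u^2$&$O(u\Delta/\kappa)$&$O(\kappa\rho/\Delta)$\\
Hard rule&$\kappa^2\kb/u^2$&$\Delta_\xi u\sqrt{1-u^2}$&$\frac12\arcsin(2\rho/\Delta_\xi)$\\
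Soft rule&$\kappa\kb/u^2$&$\Delta_\xi u\sqrt{1-u^2}$&$\frac12\arcsin(2\rho/\Delta_\xi)$\\
$\ell_1$ rule&$\kb/u^2$&$\Delta_\xi u\sqrt{1-u^2}$&$\frac12\arcsin(2\rho/\Delta_\xi)$\\
\hline
\end{tabular}
\end{center}

For TPower itself, both the noise tolerance and the error improve by a factor of $\kappa$. Section~\ref{sec:clique} shows that the resulting constants are optimal as $\xi\to0$. The soft rule saves a factor of $\kappa$ in the cardinality, with the same inputs and with $k$-sparse iterates. For the $\ell_1$ rule, $\kappa$ affects only the number of iterations. In exchange, this rule takes a noise bound as input, and its iterates are bounded in $\ell_1$-norm rather than in cardinality. Keeping the $\kb$ largest entries of its final iterate at most doubles the error.

The $\ell_1$ rule also works when $s$ is an absolute multiple of $\kb$. Take $k=4\kb$ and $u\le1/\sqrt2$, so that $\eps=\frac32(1+\frac1{2u})\rho$. Then \eqref{eq:cond} holds whenever
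\begin{equation}\label{eq:simple}
\rho(E,9\kb)\le\rho\le u^2\Delta/3 .
\end{equation}
Since $\theta_*<\pi/4$, the correlation eventually exceeds $1/\sqrt2$. We can then restart with $u=1/\sqrt2$ by Remark~\ref{rem:init}. The second run has $\eps<2.6\rho$, and its limiting error is at most $\pi\eps/(2\Delta)<5\rho/\Delta$.

The hard rule cannot achieve this. For $E=0$, Theorem~\ref{thm:main} gives convergence as soon as $r\lambda'<\Delta$, and the next statement shows that this condition is tight up to a constant. It confirms the oversampling factor that \citet{HMWW} expected for hard truncation.

\begin{proposition}\label{prop}
Let $\kb$ be even, $k\ge\kb$, $p\ge k+\kb$, $0<u\le1/2$ and $\lambda'>\Delta$. If $k\le(\lambda'/\Delta)^2\,\kb/(8u^2)$, then there is a positive definite $\Ab$ satisfying Assumption~\ref{ass} for which TPower, with $E=0$, has a fixed point $x_0$ with $\xb^\top x_0=u$.
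\end{proposition}

The reason for the difference is as follows. A power step gains correlation of order $u/\kappa$, while hard truncation can lose order $(\kb/k)^{1/2}$. When the $\ell_1$ constraint is active, on the other hand, renormalization repays all of the correlation that the constraint removes. Lemma~\ref{lem:l1} makes this precise.

\section{Applications}\label{sec:app}

We now specialize \eqref{eq:model} in two ways. Sample covariance matrices lead to guarantees for sparse PCA. Adjacency matrices of random graphs show that Theorem~\ref{thm:main} is optimal.

\subsection{Sparse PCA}

Let $A=\frac1n\sum_{i=1}^nX_iX_i^\top$, where the $X_i$ are independent $N(0,\Ab)$ vectors, $p\ge2$, and $\Ab$ is any covariance matrix satisfying Assumption~\ref{ass}. The standard covariance bound \citep[Exercise~4.7.3]{V} and a union bound over submatrices give an absolute constant $C_0$ such that, for each $s\le n/\log p$,
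\begin{equation}\label{eq:conc}
\rho(E,s)\le C_0\lambda\sqrt{s\log p/n}\qquad\text{with probability at least }1-1/p .
\end{equation}
By \eqref{eq:simple}, any start of correlation $u$, even one that depends on the data, therefore leads to error
\begin{equation}\label{eq:rate}
O\Big(\kappa\sqrt{\kb\log p/n}\Big)\qquad\text{once } n\gtrsim\kappa^2\kb\log p/u^4 .
\end{equation}
For $\kappa\ge2$ this has the order of the minimax rate of \citet{VL} in the sparse regime. In comparison, combining \eqref{eq:old} with \eqref{eq:conc} requires $n\gtrsim\kappa^6\kb\log p/u^4$, and at constant $u$ it gives error $O(\kappa^3\sqrt{\kb\log p/n})$.

\subsubsection{On Initialization}

If the start is independent of the data, then $u^{-4}$ can be replaced by $u^{-2}$. The same matrix $A$ is used in every iteration.

\begin{theorem}\label{thm:gauss}
In the Gaussian model above, let $1/(2\sqrt{\kb})\le u\le1/2$. Fix at most $p$ unit vectors, each $\lceil\kb/u^2\rceil$-sparse, one of which satisfies $|\xb^\top x_0|\ge u$. From each of them run $T=\lceil30\kappa\log(1/u)\rceil$ steps of the $\ell_1$ rule with $R=\infty$ and $\tau=u\Delta/(24\sqrt{\kb})$. Let $\hat x$ maximize $\|\Soft(Ax_t,\tau)\|$ over all runs and all $t<T$. There is an absolute constant $C_1$ such that if
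\[
n\ge C_1\kappa^4\,\kb\log p/u^2 ,
\]
then $|\xb^\top\hat x|\ge1/\sqrt2$ with probability at least $1-2/p$.
\end{theorem}

The output can be refined to the accuracy \eqref{eq:rate} on the same sample. In particular, the $p$ coordinate vectors are valid starts for any $u\le\|\xb\|_\infty$ in the stated range. At a constant relative gap, $O(\kb\log p/\|\xb\|_\infty^2)$ samples thus suffice with no warm start. In this theorem the restricted noise may be a constant fraction of $\Delta$, far above the worst-case threshold when $u$ is small.

\subsubsection{Connection with Existing Sparse PCA Methods}

Restarting from all coordinate vectors is due to \citet{KSTZ}. At a constant relative gap they use $O(\kb^2\log\kb\log p)$ samples, with a fresh batch in each iteration. Their result covers sub-Gaussian data, whereas Theorem~\ref{thm:gauss} uses Gaussianity. The sample size $\kb\log p/\|\xb\|_\infty^2$ was known for the spiked model $\Ab=I+\Delta\xb\xb^\top$ \citep{CXY}, and \citet{XWE} refine it in that model. Theorem~\ref{thm:gauss} attains it for a general covariance. For flat $\xb$, the semidefinite relaxation of \citet{VCLR} needs order $\kappa^2\kb^2\log p$ samples, which is better than Theorem~\ref{thm:gauss} in its dependence on $\kappa$.

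\subsection{Planted Clique Finding}\label{sec:clique}

Planted cliques have been used to prove hardness of sparse PCA since the work of \citet{BR}. We need only the following weak form of the usual hypothesis.

\begin{assumption}\label{ass:pc}
Consider the random graph $G(N,1/2)$, with and without a clique planted on $\lceil N^{1/4}\rceil$ random vertices. There is no randomized polynomial-time test whose acceptance probabilities in the two cases differ by at least $1/2$ for all large $N$.
\end{assumption}

\begin{theorem}\label{thm:hard}
Let Assumption~\ref{ass:pc} hold, and fix $u,\xi\in(0,1)$ with $u^2$ rational. No randomized polynomial-time algorithm with input $(A,x_0,\kb)$ has the following guarantee. Whenever $A=\xb\xb^\top+E$ for a $\kb$-sparse unit vector $\xb$, the start $x_0$ is a coordinate vector with $\xb^\top x_0\ge u$, and
\[
\rho\big(E,\lfloor\kb^{2-\xi}\rfloor\big)\le u\sqrt{1-u^2}+\xi ,
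\]
it returns, with probability at least $2/3$, a unit vector $x$ with $|\xb^\top x|\ge u+\xi$.
\end{theorem}

Here $\Delta=1$, and adding a multiple of $I$ to $A$ produces other values of $\kappa$. Theorems~\ref{thm:main} and~\ref{thm:hard} together describe a sharp transition. Fix $\rho/\Delta=\sin\phi\cos\phi$ with $0<\phi<\pi/4$, and let $s$ lie between a large constant multiple of $\kb$ and $\kb^{2-\xi}$.
\begin{itemize}
\item If $u<\sin\phi$, no efficient algorithm can guarantee a constant improvement on the initial correlation.
\item If $\sin\phi<u<\cos\phi$, the $\ell_1$ rule reaches any fixed correlation below $\cos\phi$. No efficient algorithm can guarantee a fixed correlation above $\cos\phi$, by Theorem~\ref{thm:hard} applied with a value of $u$ slightly larger than $\cos\phi$.
\end{itemize}

\section{Conclusion and Future Work}\label{sec:conclusion}

Under the planted clique hypothesis, we have determined both the restricted noise that can be tolerated from a warm start and the accuracy that can then be reached. Truncated power iterations attain both, and with $\ell_1$ truncation the relative gap affects only their running time.

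Two questions remain open. We do not know whether the factor $u^2$ in \eqref{eq:simple} is necessary when the noise is controlled only at size $9\kb$. We also do not know whether $\kappa^4$ can be lowered to $\kappa^2$ in Theorem~\ref{thm:gauss}.

\begin{thebibliography}{99}\small
\bibitem[Berthet and Rigollet(2013)]{BR} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem[Cai et~al.(2025)]{CXY} J.-F.~Cai, Z.~Xian and J.~Ying. Fast and provable algorithms for sparse PCA with improved sample complexity. \emph{ICML}, 2025.
\bibitem[Cand\`es et~al.(2006)]{CRT} E.~Cand\`es, J.~Romberg and T.~Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 59, 2006.
\bibitem[Chen et~al.(2019)]{CCFM} Y.~Chen, Y.~Chi, J.~Fan and C.~Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. \emph{Math. Program.}, 176, 2019.
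\bibitem[Davis and Kahan(1970)]{DK} C.~Davis and W.~Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7, 1970.
\bibitem[Haj{\l}asz et~al.(2026)]{HMWW} N.~Haj{\l}asz, C.~Musco, J.~Weare and R.~Webber. Dimension-independent eigenvalue approximation for sparse matrices. arXiv:2610.14620, 2026.
\bibitem[Hardt and Price(2014)]{HP} M.~Hardt and E.~Price. The noisy power method: a meta algorithm with applications. \emph{NIPS}, 2014.
\bibitem[Iakovidis and Pensia(2026)]{IP} G.~Iakovidis and A.~Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701, 2026.
\bibitem[Journ\'ee et~al.(2010)]{JNRS} M.~Journ\'ee, Y.~Nesterov, P.~Richt\'arik and R.~Sepulchre. Generalized power method for sparse principal component analysis. \emph{JMLR}, 11, 2010.
\bibitem[Kumar et~al.(2026)]{KSTZ} S.~Kumar, P.~Sarkar, K.~Tian and P.~Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607, 2026.
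\bibitem[Liu and Aravkin(2021)]{LA} H.~Liu and A.~Aravkin. Analysis of truncated orthogonal iteration for sparse eigenvector problems. arXiv:2103.13523, 2021.
\bibitem[Liu and Barber(2020)]{LB} H.~Liu and R.~F.~Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. \emph{Inf. Inference}, 9, 2020.
\bibitem[Ma(2013)]{Ma} Z.~Ma. Sparse principal component analysis and iterative thresholding. \emph{Ann. Statist.}, 41, 2013.
\bibitem[Shen and Huang(2008)]{SH} H.~Shen and J.~Huang. Sparse principal component analysis via regularized low rank matrix approximation. \emph{J. Multivariate Anal.}, 99, 2008.
\bibitem[Vershynin(2018)]{V} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Vu et~al.(2013)]{VCLR} V.~Vu, J.~Cho, J.~Lei and K.~Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. \emph{NIPS}, 2013.
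\bibitem[Vu and Lei(2013)]{VL} V.~Vu and J.~Lei. Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.}, 41, 2013.
\bibitem[Wang et~al.(2014)]{WLL} Z.~Wang, H.~Lu and H.~Liu. Nonconvex statistical optimization: minimax-optimal sparse PCA in polynomial time. arXiv:1408.5352, 2014.
\bibitem[Witten et~al.(2009)]{WTH} D.~Witten, R.~Tibshirani and T.~Hastie. A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis. \emph{Biostatistics}, 10, 2009.
\bibitem[Xu et~al.(2025)]{XWE} M.~Xu, J.~Wang and Y.~Eldar. Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191, 2025.
\bibitem[Yuan and Zhang(2011)]{YZ} X.-T.~Yuan and T.~Zhang. Truncated power method for sparse eigenvalue problems. arXiv:1112.2679, 2011. Journal version: \emph{JMLR}, 14, 2013.
\end{thebibliography}

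\appendix

\section{Proof of Theorem~\ref{thm:main}}

We track the tangent of the angle to $\xb$, as in the analysis of the noisy power method by \citet{HP}. The first lemma is elementary geometry.

\begin{lemma}\label{lem:cone}
If $\|h-\xb\|\le\sigma<1$, then $h\ne0$, $\xb^\top h\ge\sqrt{1-\sigma^2}\,\|h\|$ and $\|Ph\|\le\sigma\|h\|$.
\end{lemma}
\begin{proof}
Expanding the square gives $2\xb^\top h\ge\|h\|^2+1-\sigma^2\ge2\sqrt{1-\sigma^2}\,\|h\|$, and the middle expression is positive. The last claim follows from $\|Ph\|^2=\|h\|^2-(\xb^\top h)^2$.
\end{proof}

The next lemma shows that the hard and soft rules enlarge the tangent by a factor of at most $1+\nu$.

\begin{lemma}\label{lem:topk}
Consider the hard or the soft rule. Let $F$ index the $k$ entries of $y$ of largest magnitude, let $G=F\cup S$, and write $y_G=\alpha\xb+w$ with $w\perp\xb$. If $0<\psi\le\theta_0$ and
\begin{equation}\label{eq:topk}
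\alpha\sin\psi>(1+\nu)\|w\|\cos\psi ,
\end{equation}
then $\theta(\Trunc(y))\le\psi$.
\end{lemma}
\begin{proof}
Note that $\alpha>0$ and that $(\kb/k)^{1/2}=ru\le r\cos\psi$.

\emph{Hard rule.} Let $x=y_F/\|y_F\|$, and suppose that $\xb^\top x<\cos\psi$. Put $h=\xb-x\cos\psi$. This vector is supported on $G$ and agrees with $\xb$ on $S\setminus F$. Every entry of $y$ on $S\setminus F$ is at most as large in magnitude as every entry on $F\setminus S$, where $y$ agrees with $w$. Since $|S\setminus F|/|F\setminus S|\le\kb/k$, we get $\|y_{S\setminus F}\|\le r\|w\|\cos\psi$. Hence
\[
y^\top h=\|y_F\|(\xb^\top x-\cos\psi)+y_{S\setminus F}^\top h\le r\|w\|\,\|h\|\cos\psi .
\]
Lemma~\ref{lem:cone} with $\sigma=\cos\psi$ gives $h\neq 0$ and $y^\top h\ge(\alpha\sin\psi-\|w\|\cos\psi)\|h\|$. The two bounds contradict \eqref{eq:topk}.

\emph{Soft rule.} The vector $v=\Soft(y,\eta)$ is supported on $F$. Let $c=\|y_G\|^2/\alpha$, for which $\|y_G-c\xb\|=c\|w\|/\|y_G\|$. Put $a=\|y_S-c\xb\|$ and $b=\|y_{F\setminus S}\|$, so that $a^2+b^2=\|y_G-c\xb\|^2$. Thresholding moves each entry by at most $\eta$, and it lowers the square of each entry in $F$ by at least $\eta^2$. Therefore
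\[
\|v-c\xb\|^2\le\big(a+\eta\sqrt{\kb}\big)^2+b^2-(k-\kb)\eta^2\le\Big(1+\frac{\kb}{k-2\kb}\Big)(a^2+b^2),
\]
where the second step maximizes over $\eta$. As $k\ge4\kb$, we have $\kb/(k-2\kb)\le2r^2\cos^2\psi$. Using \eqref{eq:topk} and $1+2r^2\le(1+r^2)^2$, we obtain
\[
\|v/c-\xb\|^2\le\frac{\|w\|^2\sin^2\psi+(1+2r^2)\|w\|^2\cos^2\psi}{\|w\|^2+\alpha^2}\le\sin^2\psi .
\]
Lemma~\ref{lem:cone} with $\sigma=\sin\psi$ now gives $v\ne0$ and $\xb^\top v\ge\|v\|\cos\psi$.
\end{proof}

For the $\ell_1$ rule, the multiplier of the constraint $\|x\|_1\le R$ drops out of the corresponding estimate, however large it is.

\begin{lemma}\label{lem:l1}
Let $x$ solve \eqref{eq:l1}. Let $c$ satisfy $c\ge\|\xb\|_1/R$ and $c\ge\xb^\top x$, and put $h=\xb-cx$. Then
\[
y^\top h\le\tau\big(\sqrt{\kb}\,\|h\|-\|h_{S^c}\|_1\big).
\]
\end{lemma}
\begin{proof}
Problem \eqref{eq:l1} is convex, and zero is strictly feasible. Hence there are $\beta\ge0$, $\eta\ge\tau$ and a subgradient $z$ of $\|\cdot\|_1$ at $x$ such that
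\[
y=\beta x+\eta z,\qquad\beta(1-\|x\|^2)=0,\qquad(\eta-\tau)(R-\|x\|_1)=0 .
\]
Since $\|z\|_\infty\le1$ and $z^\top x=\|x\|_1$, it follows that
\[
\beta x^\top h=\beta(\xb^\top x-c)\le0,\qquad(\eta-\tau)z^\top h\le(\eta-\tau)(\|\xb\|_1-cR)\le0 .
\]
Thus $y^\top h\le\tau z^\top h$. Outside $S$ we have $h=-cx$, so $z^\top h\le\|h_S\|_1-\|h_{S^c}\|_1$. Finally, $\|h_S\|_1\le\sqrt{\kb}\,\|h\|$.
\end{proof}

We can now state the main lemma, which gives a single criterion for progress under all three rules.

\begin{lemma}\label{lem:step}
In the setting of Theorem~\ref{thm:main}, let $x$ be admissible with $\theta(x)\le\phi<\pi/2$. If $0<\psi\le\theta_0$ and
\begin{equation}\label{eq:step}
\lambda\cos\phi\sin\psi-(\lambda-D)\sin\phi\cos\psi>\eps ,
\end{equation}
then $x^+=\Trunc(Ax)$ satisfies $\theta(x^+)\le\psi$.
\end{lemma}
\begin{proof}
Put $y=Ax$ and $e=Ex$. We have $\lambda-D=(1+\nu)\lambda'$, and Assumption~\ref{ass} gives
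\begin{equation}\label{eq:signal}
\xb^\top\Ab x\ge\lambda\cos\phi,\qquad\|P\Ab x\|\le\lambda'\sin\phi .
\end{equation}

\emph{Hard and soft rules.} Use the notation of Lemma~\ref{lem:topk}. By \eqref{eq:restricted},
\[
(\xb^\top e)^2+\|Pe_G\|^2=\|e_G\|^2\le\rho^2 .
\]
Restriction to $G$ commutes with $P$, because $S\subseteq G$. So \eqref{eq:signal} yields $\alpha\ge\lambda\cos\phi-|\xb^\top e|$ and $\|w\|\le\lambda'\sin\phi+\|Pe_G\|$. By the Cauchy--Schwarz inequality,
\[
|\xb^\top e|\sin\psi+(1+\nu)\|Pe_G\|\cos\psi\le(1+\nu)\rho=\eps .
\]
Hence \eqref{eq:step} implies \eqref{eq:topk}, and Lemma~\ref{lem:topk} applies.

\emph{The $\ell_1$ rule.} We first bound $e$ through the block decomposition familiar from compressed sensing \citep{CRT}. Split $x$ into blocks $x^1,x^2,\ldots$ of $k$ entries, in order of decreasing magnitude. Then $\|x^{j+1}\|\le\|x^j\|_1/\sqrt k$, so $\sum_j\|x^j\|\le1+R/\sqrt k=1+r$. Let $J$ index the $k$ largest magnitudes of $e$ outside $S$, or all of $S^c$ if it has fewer elements. Applying \eqref{eq:restricted} to each block gives $\|e_{S\cup J}\|\le(1+r)\rho$. Every remaining entry of $e$ therefore has magnitude at most $(1+r)\rho/\sqrt k=\tau$. Consequently, for all $h$,
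\begin{equation}\label{eq:noise}
|e^\top h|\le(1+r)\rho\|h\|+\tau\|h_{S^c}\|_1 .
\end{equation}
Suppose that $\xb^\top x^+<\cos\psi$, and put $h=\xb-x^+\cos\psi$. Lemma~\ref{lem:l1} applies, since $\cos\psi\ge u\ge\|\xb\|_1/R$. When we add its bound to \eqref{eq:noise}, the terms in $\|h_{S^c}\|_1$ cancel:
\[
(\Ab x)^\top h=y^\top h-e^\top h\le\big(\tau\sqrt{\kb}+(1+r)\rho\big)\|h\|=\eps\|h\| .
\]
On the other hand, \eqref{eq:signal} and Lemma~\ref{lem:cone} with $\sigma=\cos\psi$ give $h\neq0$ and
\begin{equation}\label{eq:lower}
(\Ab x)^\top h\ge(\lambda\cos\phi\sin\psi-\lambda'\sin\phi\cos\psi)\|h\| .
\end{equation}
This contradicts \eqref{eq:step}.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
Let $a=\tan\theta_*\in(0,1)$, so that $\eps(1+a^2)=Da$ and $D-2\eps a=\sqrt{D^2-4\eps^2}$. By \eqref{eq:cond}, $\tan\theta_0\in(a,1/a)$. On this interval define
\[
f(z)=\frac{(\lambda-D+\eps)z+\eps}{\lambda+\eps-\eps z}.
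\]
The denominator is positive, because $\eps z<\eps/a<D\le\lambda$. From $\eps(1+a^2)=Da$ we find
\[
f(z)-a=\frac{(\lambda-D+\eps+\eps a)(z-a)}{\lambda+\eps-\eps z},\qquad
1-af(z)=\frac{(\lambda+\eps-\eps a)(1-az)}{\lambda+\eps-\eps z}.
\]
Thus $f$ maps $(a,1/a)$ into itself, and
\begin{equation}\label{eq:mobius}
\frac{f(z)-a}{1-af(z)}=\Big(1-\frac{D-2\eps a}{\lambda+\eps-\eps a}\Big)\frac{z-a}{1-az}\le\mu\,\frac{z-a}{1-az}.
\end{equation}
As $(z-a)/(1-az)$ is increasing, $z'=f(z)$ is smaller than $z$. The definition of $f$ then gives
\begin{align*}
\lambda z'-(\lambda-D)z&=\eps\big((1+zz')+(z-z')\big)\\
&>\eps\sqrt{(1+zz')^2+(z-z')^2}=\eps\sqrt{(1+z^2)(1+z'^2)} .
\end{align*}
This is \eqref{eq:step} for $\phi=\arctan z$ and $\psi=\arctan z'$.

Put $z_0=\tan\theta_0$ and $z_t=f(z_{t-1})$. All iterates are admissible, so Lemma~\ref{lem:step} and induction give $\theta(x_t)\le\arctan z_t$. Finally, by \eqref{eq:mobius},
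\[
\arctan z_t-\theta_*\le z_t-a\le\frac{z_t-a}{1-az_t}\le\mu^t\frac{z_0}{1-az_0},
\]
which proves \eqref{eq:bound}.\hfill$\square$

\medskip
\noindent{\bf Proof of Remarks~\ref{rem:init} and~\ref{rem:exact}.}
For $\tau=0$, Lemma~\ref{lem:l1} states that $y^\top h\le0$, and this part of its proof does not use sparsity.

In Remark~\ref{rem:init}, suppose that $\xb^\top x_0<u$. Taking $c=u$ gives $u\le y^\top\xb\le u\,y^\top x_0$. This forces $x_0=y$, a contradiction.

In Remark~\ref{rem:exact}, let $\theta(x)\le\phi\le\theta_0$, and take any $\psi\le\theta_0$ with $\psi>0$ and $\tan\psi>(\lambda'/\lambda)\tan\phi$. If $\theta(x^+)>\psi$, then $(\Ab x)^\top h\le0$ for $h=\xb-x^+\cos\psi$, contrary to \eqref{eq:lower}. Letting $\psi$ decrease gives $\tan\theta(x^+)\le(\lambda'/\lambda)\tan\phi$, and the claim follows by induction.\hfill$\square$

\section{Proof of Proposition~\ref{prop}}

Let $f_1,f_2,f_3$ be the normalized indicator vectors of three disjoint sets of sizes $\kb/2$, $\kb/2$ and $k-\kb/2$. Define
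\[
\Ab=\lambda'I+\Delta(f_1f_2^\top+f_2f_1^\top),\qquad\xb=\frac{f_1+f_2}{\sqrt2},\qquad x_0=\sqrt2\,uf_1+\sqrt{1-2u^2}\,f_3 .
\]
Then $\Ab\xb=\lambda\xb$, the other eigenvalues are $\lambda'$ and $\lambda'-\Delta>0$, and $\xb^\top x_0=u$. Moreover,
\[
\Ab x_0=\lambda'x_0+\sqrt2\,u\Delta f_2 .
\]
On the second set, the entries of this vector equal $2u\Delta/\sqrt{\kb}$. On the first set they equal $2u\lambda'/\sqrt{\kb}$, which is larger. On the third set they exceed $\lambda'/\sqrt{2k}\ge2u\Delta/\sqrt{\kb}$. The hard rule therefore keeps exactly the first and third sets, and returns $x_0$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:gauss}}

The difficulty is that the iterates depend on the noise vector $E\xb$. We compare them with auxiliary iterates from which this vector has been removed, in the spirit of the decoupled sequences of \citet{CCFM}. The dependence that remains passes through two scalars per step, and we take a union bound over their values.

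Scale so that $\lambda=1$, and put
\[
\rho=\Delta/24,\qquad\zeta=\rho u=\tau\sqrt{\kb},\qquad k=\lfloor16/\tau^2\rfloor+1 .
\]
Then $k=O(\kappa^2\kb/u^2)$, and all starts are $k$-sparse. If $C_1$ is large, \eqref{eq:conc} shows that the event $\Omega_1=\{\rho(E,4k+\kb)\le\rho\}$ has probability at least $1-1/p$. Write the iteration as
\[
v_t=\Soft(Ax_t,\tau),\qquad m_t=\|v_t\|,\qquad x_{t+1}=v_t/m_t .
\]
Since $\tau\sqrt k>4$, we have the implication
\begin{equation}\label{eq:sparse}
\max_{|F|\le k}\|y_F\|\le4\quad\Longrightarrow\quad\Soft(y,\tau)\text{ is $k$-sparse}.
\end{equation}
On $\Omega_1$, this and \eqref{eq:restricted} show by induction that all iterates of all runs are $k$-sparse.

\paragraph{Selection.} Suppose that $\Omega_1$ holds and that an iterate has $m_t>1-5\rho$. Applying \eqref{eq:restricted} on $\supp(v_t)$ gives $\|\Ab x_t\|>1-6\rho$. With $c=\xb^\top x_t$, we obtain
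\[
1-12\rho<\|\Ab x_t\|^2\le c^2+\lambda'^2(1-c^2)\le1-24\rho(1-c^2),
\]
so $c^2>1/2$. It therefore suffices to find one run with $m_t>1-5\rho$ for some $t<T$. We take the run with $|\xb^\top x_0|\ge u$, and choose the sign of $\xb$ so that $\xb^\top x_0\ge u$.

\paragraph{Decomposition.} Let $g\in\mathbb R^n$ have entries $\xb^\top X_i$, and let $Z$ have rows $(PX_i)^\top$. Since $\xb$ is an eigenvector of $\Ab$, the vector $g$ is standard normal and independent of $Z$. Put
\[
b=PA\xb=Z^\top g/n,\qquad M=PAP=Z^\top Z/n,\qquad u_t=\xb^\top x_t .
\]
Then
\begin{equation}\label{eq:split}
Ax_t=\alpha_t\xb+u_tb+Mx_t,\qquad\alpha_t=\xb^\top Ax_t=(\xb^\top A\xb)\,u_t+b^\top x_t .
\end{equation}
For any $v$, the vector $Pv$ is supported on $\supp(v)\cup S$. Hence on $\Omega_1$, for all $2k$-sparse $v$ and all $|F|\le2k$,
\begin{equation}\label{eq:blocks}
\xb^\top A\xb\ge1-\rho,\qquad\|b_F\|\le\rho,\qquad\|(Mv)_F\|\le(\lambda'+\rho)\|v\|=(1-23\rho)\|v\| .
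\end{equation}

\paragraph{Auxiliary iterates.} Let $\Gamma$ be the set of multiples of $\zeta$ in $(0,2]$. For each sequence $(\alpha_t',m_t')_{t<T}\in\Gamma^{2T}$, define
\[
x_0'=x_0,\qquad v_t'=\Soft(\alpha_t'\xb+Mx_t',\tau),\qquad x_{t+1}'=v_t'/m_t' .
\]
For a fixed sequence, $x_t'$ is a function of $Z$ alone. Given $Z$, the variable $b^\top x_t'$ is thus centered normal with variance $x_t'^\top Mx_t'/n$. Let $\Omega_2$ be the event that $|b^\top x_t'|\le\zeta$ for every sequence and every $t<T$ with $x_t'^\top Mx_t'\le4$. Then
\[
\Pr(\Omega_2^c)\le2T(2/\zeta)^{2T}\exp(-n\zeta^2/8).
\]
Since $u\ge1/(2\sqrt{\kb})$, we have $T\log(2/\zeta)=O(\kappa\log(2\kb)\log(2\kappa\kb))=O(\kappa^2\kb)$. Also $n\zeta^2\ge C_1\kappa^2\kb\log p/576$. So $\Pr(\Omega_2^c)\le1/p$ if $C_1$ is large.

\paragraph{Induction.} Work on $\Omega_1\cap\Omega_2$, and suppose for contradiction that $m_t\le1-5\rho$ for all $t<T$. We choose a sequence in $\Gamma^{2T}$, step by step, so that for all $t\le T$,
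\begin{equation}\label{eq:ind}
u_t\ge(1+\rho)^tu,\qquad x_t'\text{ is $k$-sparse},\qquad\|x_t-x_t'\|\le u_t .
\end{equation}
This holds at $t=0$. Assume it at some $t<T$. Then $\zeta\le\rho u_t$ and $\|x_t'\|\le2$. By \eqref{eq:blocks} we have $x_t'^\top Mx_t'\le4$, and so
\[
|b^\top x_t|\le|b^\top x_t'|+\rho\|x_t-x_t'\|\le2\rho u_t .
\]
Now \eqref{eq:split} gives $\alpha_t\ge(1-3\rho)u_t$. Thresholding changes the inner product with $\xb$ by at most $\tau\sqrt{\kb}=\zeta$. Hence $m_t>0$ and
\begin{equation}\label{eq:growth}
m_tu_{t+1}=\xb^\top v_t\ge(1-4\rho)u_t .
\end{equation}
As $m_t\le1-5\rho$, this gives $u_{t+1}\ge(1+\rho)u_t$.

Both $\alpha_t$ and $m_t$ lie in $(0,1+\rho]$. Round them up to the nearest elements $\alpha_t'$ and $m_t'$ of $\Gamma$. By \eqref{eq:blocks} and \eqref{eq:sparse}, $v_t'$ is $k$-sparse. Soft thresholding is $1$-Lipschitz in each entry, so \eqref{eq:split} and \eqref{eq:blocks} with $F=\supp(v_t)\cup\supp(v_t')$ give
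\[
\|v_t-v_t'\|\le\zeta+\rho u_t+(1-23\rho)u_t\le(1-21\rho)u_t .
\]
Together with \eqref{eq:growth}, this yields
\[
\|x_{t+1}-x_{t+1}'\|\le\frac{\|v_t-v_t'\|+(m_t'-m_t)}{m_t'}\le\frac{(1-20\rho)u_t}{m_t}\le u_{t+1},
\]
which proves \eqref{eq:ind} at $t+1$.

Finally, $\log(1+\rho)\ge0.9\rho$ and $\rho=1/(24\kappa)$. The choice of $T$ thus gives $u_T\ge(1+\rho)^Tu>1$, which is impossible.\hfill$\square$

\section{Proof of Theorem~\ref{thm:hard}}

Given a graph on $N$ vertices, let $B$ have entries $1$ on the diagonal and on edges, and $-1$ elsewhere. Put $m=\lceil N^{1/4}\rceil$. Let $W=B$ if no clique is planted, and let $W=B-\mathbf 1_K\mathbf 1_K^\top$ if a clique is planted on $K$. In both cases, given $K$, the entries of $W$ above the diagonal are independent, centered and bounded by $1$, and the diagonal entries lie in $\{0,1\}$.

By Hoeffding's inequality, the off-diagonal part of $v^\top Wv$ exceeds $z$ in magnitude with probability at most $2e^{-z^2/4}$, for each unit vector $v$. Take a $1/4$-net of size at most $9^\ell$ on each support of size $\ell\le N$. A union bound with $z=4\sqrt{\ell\log N}$ gives
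\begin{equation}\label{eq:wigner}
\rho(W,\ell)\le1+8\sqrt{\ell\log N}\qquad\text{with probability }1-o(1).
\end{equation}

Suppose that an algorithm with the stated guarantee exists. Add one new coordinate, with basis vector $e_0$, and run the algorithm on
\[
A=\begin{pmatrix}u^2&0\\0&(1-u^2)B/m\end{pmatrix},\qquad x_0=e_0,\qquad\kb=m+1 .
\]
Reject if it does not return a unit vector $x$ within its time bound. Otherwise let $J$ consist of the $L=\lceil4m/\xi^2\rceil$ vertices on which $x$ has the largest magnitude. Accept if $\|B_J\|\ge\xi^2m/4$.

If no clique is planted, \eqref{eq:wigner} gives $\|B_J\|\le\rho(W,L)=o(m)$ with probability $1-o(1)$. So the test accepts with probability $o(1)$.

If a clique is planted, put $w=\mathbf 1_K/\sqrt m$ and $\xb=ue_0+\sqrt{1-u^2}\,w$. Then $\xb$ is $\kb$-sparse, $\xb^\top x_0=u$, and
\[
E=A-\xb\xb^\top=-u\sqrt{1-u^2}\,(e_0w^\top+we_0^\top)+(1-u^2)W/m .
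\]
The first term has norm $u\sqrt{1-u^2}$. By \eqref{eq:wigner}, with probability $1-o(1)$ the second term has restricted norm $O(m^{-\xi/2}\sqrt{\log N})=o(1)$ at size $\lfloor\kb^{2-\xi}\rfloor$. Hence, with probability at least $2/3-o(1)$, the output satisfies $|\xb^\top x|\ge u+\xi$, and therefore $|w^\top x|\ge\xi$. On vertices outside $J$, the entries of $x$ have magnitude at most $L^{-1/2}$. Thus
\[
\xi\le|w^\top x|\le\sqrt{|J\cap K|/m}+\sqrt{m/L}\le\sqrt{|J\cap K|/m}+\xi/2 .
\]
It follows that $B_J$ contains an all-ones principal block of size at least $\xi^2m/4$, and the test accepts. The two acceptance probabilities differ by at least $2/3-o(1)$, contrary to Assumption~\ref{ass:pc}.\hfill$\square$

\end{document}
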